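\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Robbins--Monro Sequence That Never Overshoots:\\ The Exact Price of Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the root of a noisy nondecreasing function can be approached if, with probability $1-\alpha$, no measurement may ever be taken above it. Only a safe starting point and a bound $M$ on the slope are known. For Gaussian noise of variance $\sigma^2$ and slope $b$ at the root, the smallest attainable shortfall of the response after $n$ measurements is asymptotically
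\[
\sigma\sqrt{\frac2n\max\Big\{\frac{\ln(1/\alpha)}{\Psi(M/b)},\ \ln\frac{\ln n}{\alpha}\Big\}},
\qquad
\Psi(\kappa)=3-2\kappa+2(\kappa-1)^2\ln\frac{\kappa}{\kappa-1}.
\]
One explicit sequence, a one-sided relative of the iterative Bayesian Robbins--Monro sequence, attains this value without knowing $b$. No safe sequence improves on it outside negligible sets of target levels and sample sizes, even with a correct prior density. As $\alpha\to0$, the same sequence is optimal along the whole approach for every admissible function, and the optimal path solves a Volterra equation. In any dimension and at fixed $\alpha$, the optimal shortfall is $\sigma\sqrt{2\ln\ln n/n}$ in each component.
\end{abstract}

\section{Introduction}

Many thresholds in medicine and engineering are roots of a function that can only be measured with noise. The experimenter chooses an input $x_n$, observes $y_n=f(x_n)+\varepsilon_n$, and looks for the point $\theta$ at which the nondecreasing function $f$ reaches a target level, which we take to be zero. The standard tool is the Robbins--Monro sequence \cite{rm},
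\[
x_{n+1}=x_n-s_ny_n .
\]
With optimal gains $s_n$ and noise variance $\sigma^2$, the value $f(x_n)$ is asymptotically normal with mean zero and standard deviation $\sigma/\sqrt n$ \cite{lr79}. A late measurement is therefore as likely to lie above the root as below it.

Liu, Ma and Goetz added a prior distribution $P$ of the root to this iteration \cite{lmg24,lmg25}. Their iterative Bayesian Robbins--Monro (IBRM) sequence treats every past step as a Gaussian observation of the root:
\begin{equation}\label{ibrm}
x_{n+1}=\operatorname{argmax}_x\Big(P(x)\prod_{k=1}^n\mathcal N\big(x\mid x_k-sy_k,\ c_k^2\big)\Big).
\end{equation}
Their application is transcranial magnetic stimulation (TMS), where stimuli should be few and a misjudged threshold raises the risk of a seizure. They note that small gains give a one-sided approach to the root, but a slow one. This raises the question of how slow a one-sided approach has to be. We call a sequence \emph{$\alpha$-safe} if the probability that it ever measures above the root is at most $\alpha$, for every nondecreasing $f$ with slope at most $M$ and with its root above the starting point.

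Several lines of work come close to this question. Anbar \cite{anbar} modified the Robbins--Monro sequence so that it almost surely exceeds the root only finitely often. Eichhorn and Zacks \cite{ez} and Babb et al.\ \cite{brz} control the overdose probability of each single step in a parametric model. Safe exploration methods \cite{sui,wwj,ls} protect all steps at once by confidence bounds and come with upper bounds on their sample size or regret. Sequential-test bisection \cite{ybr} gives confidence sequences for the root, but measures on both sides of it. To our knowledge, the optimal speed of a safe sequence for a nonparametric response has not been determined. We prove three results, each with a matching lower bound.

\begin{enumerate}
\item \emph{The whole approach.} As $\alpha\to0$, the highest input that can be reached safely in $2\sigma^2t\ln(1/\alpha)$ measurements is $X_f(t)$, where $X_f(t)=0$ for $t\le f(0)^{-2}$ and
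\begin{equation}\label{volterra}
\int_0^t\Big(-f(X_f(s))-M\big(X_f(t)-X_f(s)\big)\Big)_+^2\,ds=1\qquad\text{for }t>f(0)^{-2}.
\end{equation}
A single sequence attains this limit for all $f$ (Theorem \ref{path}).

\item \emph{The convergence rate.} Let $b=f'(\theta)>0$ and $\kappa=M/b$. The optimal shortfall of the response at the highest of the first $n$ inputs is asymptotically
\begin{equation}\label{rho}
\rho(n,\alpha)=\sigma\sqrt{\frac2n\max\Big\{\frac{\ln(1/\alpha)}{\Psi(\kappa)},\ \ln\frac1\alpha+\ln\ln n\Big\}},
\end{equation}
where $\Psi(1)=1$ and
\begin{equation}\label{psi}
\Psi(\kappa)=\int_0^1\Big(\kappa-\frac{\kappa-1}{\sqrt s}\Big)_+^2ds=3-2\kappa+2(\kappa-1)^2\ln\frac{\kappa}{\kappa-1}.
\end{equation}
This holds throughout $1/n\le\alpha\le1/2$ and is attained by the same sequence (Theorems \ref{upper} and \ref{lower}).

\item \emph{Several dimensions.} At fixed $\alpha$, the optimal shortfall is $\sigma\sqrt{2\ln\ln n/n}$ in each component, whatever the dimension, the Jacobian and $M$ (Theorem \ref{multi}).
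\end{enumerate}

Formula \eqref{rho} contains a phase transition. A loose slope bound costs the factor $1/\Psi(\kappa)$, which grows like $3\kappa/2$, and staying safe forever costs the term $\ln\ln n$. A union bound over time would multiply the second cost by the first. In fact only the larger entry in \eqref{rho} has to be paid.

The iterated logarithm has the same origin as in confidence sequences \cite{dr} and in Farrell's bound for tests of power one \cite{farrell}. Our lower bounds use changes of measure in the manner of Lai and Robbins \cite{lr85}. The pooling of past steps is taken from \eqref{ibrm}.

Section \ref{dev} develops the sequence. Section \ref{one} proves its safety, convergence and optimality. Section \ref{sec:multi} treats several dimensions, Section \ref{tms} discusses threshold estimation, and Section \ref{con} concludes.

\section{Sequence development}\label{dev}

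\begin{assumption}\label{a1}
The function $f$ belongs to the class $\mathcal F$ of nondecreasing $M$-Lipschitz functions on $\mathbb R$ that satisfy $f(0)<0$ and have a unique root $\theta$. The constant $M$ is known.
\end{assumption}

\begin{assumption}\label{a2}
Conditionally on the past and on $x_n$, the noise satisfies $E\,e^{\lambda\varepsilon_n}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, with known $\sigma>0$. By \emph{Gaussian noise} we mean independent $\mathcal N(0,\sigma^2)$ errors.
\end{assumption}

\begin{definition}
A \emph{sequence} is any rule, possibly randomised, that chooses each input from the earlier data. For $0<\alpha\le1/2$, it is \emph{$\alpha$-safe} if $P_f(x_n>\theta\text{ for some }n)\le\alpha$ for every $f\in\mathcal F$.
\end{definition}

\begin{notation}
We write $A=\ln(1/\alpha)$, $z_+=\max(z,0)$, $x_n^*=\max_{k\le n}x_k$, and
\[
p(u)=u-\frac{f(u)}M,\qquad \phi(h)=\frac{-f(\theta-h)}{h}\quad(h>0).
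\]
The map $p$ is nondecreasing and $1$-Lipschitz, with $p(\theta)=\theta$. The secant slope $\phi$ is continuous, with values in $(0,M]$.
\end{notation}

The map $p$ is the noise-free Robbins--Monro step with gain $1/M$. Started below the root, it gives a lower bound for the root and no upper bound. Hence only the left flank of each Gaussian factor in \eqref{ibrm} is reliable evidence. We multiply these left flanks and move to the point where their product has fallen to roughly $\alpha$ times its maximum.

Measurements are grouped into stages $i=1,2,\dots$ with the following deterministic parameters, where $N_0=0$:
\begin{align*}
H_i&=A+1+\ln i, & m_i&=H_i^{1/4}, & n_i&=\lfloor N_{i-1}/m_i\rfloor+1, & N_i&=N_{i-1}+n_i,\\
\beta_i&=\frac{\sigma}{M\sqrt{N_i}}, & d_i&=e^{m_i}\beta_i, & a_i&=A+3\ln H_i+4, & a_i'&=a_i+\ln i .
\end{align*}
The window $W_i$ consists of the indices $j\ge1$ with $i-\lfloor m_i^2\rfloor<j\le i$, and $w(i)$ is its smallest element. Suppose that stage $j$ takes $n_j$ measurements at $u_j$, with mean response $\bar y_j$. For a slope $L>0$, put
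\[
D_i(x,L)=\frac1\sigma\Big(\sum_{j\in W_i}n_j\big(-\bar y_j-L(x-u_j)\big)_+^2\Big)^{1/2}.
\]
Then $e^{-D_i^2/2}$ is the product of the left flanks of Gaussians centred at the steps $u_j-\bar y_j/L$. As $x$ increases, $D_i$ decreases continuously from $\infty$ to $0$, and strictly while it is positive. Let $B_i(L,a)$ be the unique solution $x$ of
\[
D_i(x,L)=m_i+\sqrt{2a}.
\]
After squaring, this equation is piecewise quadratic in $x$.

\begin{definition}
The \emph{safe Robbins--Monro (SRM) sequence} starts with $\ell_0=0$. Stage $i$ has three steps.
\begin{enumerate}
\item Take $n_i$ measurements at $u_i=\ell_{i-1}-\beta_i$, with mean $\bar y_i$.
\item Take $\tilde n_i=\lceil n_i/m_i\rceil$ control measurements at $\ell_{i-1}-d_i$, with mean $\tilde y_i$, and set
\[
V_i=\frac{\big(-\tilde y_i+\sigma\sqrt{2a_i'/\tilde n_i}\,\big)_+}{d_{i+1}},\qquad
L_i=\min\Big\{M,\ \frac M{m_i}+\max_{i/2\le l\le i}V_l\Big\}.
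\]
\item Set
\begin{equation}\label{update}
\ell_i=\max\Big\{\ell_{i-1},\ B_i(M,a_i'),\ \min\big\{B_i(M,a_i),\ B_i(L_i,a_i'),\ u_{w(i)}+d_i\big\}\Big\}.
\end{equation}
\end{enumerate}
\end{definition}

The cautious bound $B_i(M,a_i')$ uses the worst slope and also pays $\ln i$ for the number of stages. Each of the two bounds inside the minimum drops one of these precautions. Their minimum is nevertheless safe. The slope $L_i$ covers the coarser scales that have been controlled, so it can be too small only where $\phi$ sets a new record, and a bounded function sets few records.

\section{One-dimensional safe Robbins--Monro sequence}\label{one}

Assumptions \ref{a1} and \ref{a2} are in force throughout this section. Implied constants may depend on $f$, $M$, $\sigma$ and other fixed quantities, but not on $n$ or $\alpha$ unless $\alpha$ is fixed.

\subsection{Convergence analysis}

\begin{notation}
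Let $\zeta_i=\sqrt{n_i}\,(\bar y_i-f(u_i))/\sigma$ be the standardised noise of step 1 in stage $i$, and define $\tilde\zeta_i$ in the same way for step 2. Put $\chi_i=(\sum_{j\in W_i}\zeta_j^2)^{1/2}$.
\end{notation}

\begin{lemma}\label{basic}
The SRM sequence has the following properties.
\begin{enumerate}
\item[(a)] $2^{1/m_i}\le N_i/N_{i-1}\le1+1/m_i+1/N_{i-1}$ for $i\ge2$. For all $i$, we have $i\le N_i<2^i$, $n_i\ge N_i/(2m_i)$ and $i\le1+m_i\log_2N_i$.
\item[(b)] $\beta_i$ and $d_i$ decrease, $u_i$ increases, and $x_n^*=u_i$ throughout stage $i$.
\item[(c)] $P(\chi_i\ge m_i+\sqrt{2a})\le e^{-a}$ for all $a>0$.
\item[(d)] $\ell_i\ge p(\ell_{i-1})-\beta_i\big[1+\sqrt{2m_i}\,(m_i+\sqrt{2a_i'}+|\zeta_i|)\big]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $N_1=1$ and $N_{i-1}/m_i<n_i\le N_{i-1}/m_i+1$, since $m_i\ge1$ increases and $1+z\ge2^z$ on $[0,1]$.

For (b), note that $\ln(\beta_i/\beta_{i+1})\ge\ln2/(2m_{i+1})$, while
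\[
m_{i+1}-m_i=\frac{H_{i+1}-H_i}{(m_{i+1}+m_i)(m_{i+1}^2+m_i^2)}<\frac{\ln2}{2m_{i+1}} .
\]
Thus $d_i$ decreases. The other claims hold because $\ell_i$ is nondecreasing and $d_i>\beta_i$.

For (c), each $\zeta_j$ satisfies Assumption \ref{a2} with $\sigma=1$, given the earlier stages. Integrating that bound against a Gaussian density gives $E[e^{\lambda\zeta_j^2/2}\mid\text{past}]\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$. Let $w=|W_i|\le m_i^2$ and $r>1$. Markov's inequality with $\lambda=1-r^{-2}$ yields
\[
P(\chi_i\ge r\sqrt w)\le e^{-w(r^2-1-2\ln r)/2}\le e^{-w(r-1)^2/2}.
\]
Take $r=1+\sqrt{2a/w}$.

For (d), the inequality $\ell_i\ge B_i(M,a_i')$ gives $D_i(\ell_i,M)\le m_i+\sqrt{2a_i'}$. Keeping only the term $j=i$, we obtain
\[
M\big(p(u_i)-\ell_i\big)\le\sigma\big(m_i+\sqrt{2a_i'}+|\zeta_i|\big)/\sqrt{n_i}.
\]
Now use $p(u_i)\ge p(\ell_{i-1})-\beta_i$ and $n_i\ge N_i/(2m_i)$.
\end{proof}

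\begin{definition}
For $k\ge0$ and $0<h\le d_{2^k}$, let $\Phi_k(h)$ be the maximum of $\phi$ on $[h,d_{2^k}]$. A stage $i$ with $2^k\le i<2^{k+1}$ is \emph{exceptional} if $\Phi_k(\beta_i)>\Phi_k(d_i)+M/m_i$.
\end{definition}

The set of exceptional stages depends on $f$, but not on the data.

\begin{lemma}\label{records}
At most $8H_{2^k}$ of the stages $2^k\le i<2^{k+1}$ are exceptional.
\end{lemma}

\begin{proof}
Let $\bar m$ be the largest $m_i$ in this block. If $h\in[\beta_i,d_i]$, then $\ln\beta_i\in[\ln h-\bar m,\ln h]$. Within the block, $\ln\beta_i$ falls by at least $\ln2/(2\bar m)$ per stage. Each $h$ therefore lies in at most $1+2\bar m^2/\ln2\le4\bar m^2$ of the intervals $[\beta_i,d_i]$. The function $\Phi_k$ is continuous and monotone with values in $[0,M]$, so
\[
\sum_{2^k\le i<2^{k+1}}\big(\Phi_k(\beta_i)-\Phi_k(d_i)\big)\le4\bar m^2M .
\]
Every exceptional stage contributes more than $M/\bar m$. Their number is thus at most $4\bar m^3\le4(H_{2^k}+\ln2)\le8H_{2^k}$.
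\end{proof}

\begin{theorem}\label{safe}
For every $f\in\mathcal F$, with probability at least $1-\alpha$, the SRM sequence satisfies $\ell_i\le\theta$ for all $i$, $x_n<\theta$ for all $n$, and $x_n\to\theta$. In particular, it is $\alpha$-safe.
\end{theorem}

\begin{proof}
Consider the event on which
\begin{equation}\label{good}
\chi_i<m_i+\sqrt{2a_i'}\ \text{ and }\ \tilde\zeta_i\le\sqrt{2a_i'}\ \text{ for all }i,\qquad
\chi_i<m_i+\sqrt{2a_i}\ \text{ for all exceptional }i .
\end{equation}
By Lemmas \ref{basic}(c) and \ref{records}, it fails with probability at most
\[
\alpha e^{-4}\Big(2\sum_{i\ge1}\frac1{i(1+\ln i)^3}+8\sum_{k\ge0}\frac1{(1+k\ln2)^2}\Big)\le23e^{-4}\alpha<\alpha .
\]

On this event we show $\ell_i\le\theta$ by induction. Suppose that $\ell_{i-1}\le\theta$. Then $h_j=\theta-u_j\ge\beta_j\ge\beta_i$ for all $j\le i$. Call a slope $L$ \emph{valid} if $L\ge\phi(h_j)$ for all $j\in W_i$. A valid slope satisfies $-\bar y_j-L(\theta-u_j)\le-\sigma\zeta_j/\sqrt{n_j}$, so $D_i(\theta,L)\le\chi_i$. Hence
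\begin{equation}\label{valid}
L\text{ is valid and }\chi_i<m_i+\sqrt{2a}\quad\Longrightarrow\quad B_i(L,a)<\theta .
\end{equation}
This implication holds path by path, so $L$ may depend on the data.

The slope $M$ is always valid, which gives $B_i(M,a_i')<\theta$. It remains to bound the minimum in \eqref{update}. If $i$ is exceptional, then \eqref{good} and \eqref{valid} give $B_i(M,a_i)<\theta$. If $u_{w(i)}+d_i\le\theta$, there is nothing to prove.

In the remaining case, $i$ is not exceptional and $h_j\in[\beta_i,d_i]$ for all $j\in W_i$. For $l\le i$ and $h\in[d_{l+1},d_l]$, monotonicity of $f$ and $\ell_{l-1}\le\theta$ give
\[
\phi(h)\le\frac{-f(\ell_{l-1}-d_l)}{d_{l+1}}\le V_l .
\]
Let $2^k\le i<2^{k+1}$. The indices $2^k\le l\le i$ all enter $L_i$, and their intervals cover $[d_i,d_{2^k}]$. Therefore
\[
L_i\ge\min\{M,\ \Phi_k(d_i)+M/m_i\}\ge\Phi_k(\beta_i).
\]
So $L_i$ is valid, and $B_i(L_i,a_i')<\theta$. This completes the induction.

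Finally, fix $\alpha$ and let $i\to\infty$. Then $m_i=O((\ln i)^{1/4})$ and $N_i\ge2^{(i-1)/m_i}$. Hence $d_i\to0$, and Lemma \ref{basic}(d) with \eqref{good} gives $\ell_i\ge p(\ell_{i-1})-o(1)$. The limit $\ell\le\theta$ of $\ell_i$ satisfies $\ell\ge p(\ell)$, which means $f(\ell)\ge0$. Thus $\ell=\theta$ and $x_n\to\theta$.
\end{proof}

\subsection{Analysis of the whole approach}

All our lower bounds rest on the next lemma. For $0<x<\theta$, let $\tau_x$ be the first $n$ with $x_n>x$, and put
\[
\mathcal K(x)=\frac{M^2}{2\sigma^2}\sum_{k<\tau_x}\big(p(x_k)-x\big)_+^2 .
\]

\begin{lemma}\label{change}
Let the noise be Gaussian, $0<\eta<1$ and $H>0$.
\begin{enumerate}
\item[(a)] Let $f$ and $g$ be two response functions, $\tau$ a stopping time, and $G\subset\{\tau<\infty\}$ an event determined by the first $\tau$ responses and the randomisation. If $\sum_{k\le\tau}(f-g)^2(x_k)/(2\sigma^2)\le(1-\eta)^2H$ on $G$, then
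\[
P_f(G)\le e^{-\eta^2H}\big(e^HP_g(G)\big)^\eta .
\]
\item[(b)] Every $\alpha$-safe sequence satisfies $P_f\big(\tau_x<\infty,\ \mathcal K(x)\le(1-\eta)^2A\big)\le\alpha^{\eta^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_n=\sum_{k\le n}(f-g)^2(x_k)/(2\sigma^2)$ and $S_n=\sum_{k\le n}(f-g)(x_k)\,(y_k-g(x_k))/\sigma^2$. The likelihood ratio of $f$ to $g$ is $e^{S_n-K_n}$. With $\lambda=1/(1-\eta)$, the process $e^{\lambda S_n-\lambda^2K_n}$ is a positive $P_g$-martingale. H\"older's inequality and optional stopping give
\[
P_f(G)\le\big(E_g[e^{\lambda S_\tau-\lambda K_\tau}1_G]\big)^{1/\lambda}P_g(G)^\eta\le e^{(\lambda-1)(1-\eta)^2H}P_g(G)^\eta ,
\]
which is (a).

For (b), take $g(u)=\max\{f(u),M(u-x)\}$. This function lies in $\mathcal F$ and has the root $x$, so $P_g(\tau_x<\infty)\le\alpha$. Moreover, $g-f=M(p-x)_+$. Apply (a) with $\tau=\tau_x-1$ and $H=A$.
\end{proof}

A \emph{path} is a measurable map $Y:[0,\infty)\to[0,\theta]$. For a path and $0\le x\le\theta$, put
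\[
Q_Y(t,x)=M\Big(\int_0^t\big(p(Y(s))-x\big)_+^2\,ds\Big)^{1/2}.
\]

\begin{lemma}\label{compare}
There is a unique path $X=X_f$ with $Q_X(t,X(t))\le1$ for all $t$ and with equality whenever $X(t)>0$. It is continuous and nondecreasing, and it is described by \eqref{volterra}.

Moreover, for each $t_1$ there is a constant $C$ with the following property. Let $0<\eta\le1/2$, and let $Y$ and $Z$ be paths such that, for all $t\le t_1$,
\[
Q_Z(t,Z(t))\le1+\eta,\qquad Q_Y(t,Y(t)-\eta)\ge1-\eta\ \text{ whenever }Y(t)>\eta .
\]
Then $Y\le Z+C\eta$ on $[0,t_1]$.
\end{lemma}

\begin{proof}
Let $0\le z\le y\le\theta$. For $v\le\theta$ we have $(v-z)_+\ge(v-y)_+(1+(y-z)/\theta)$. Since $p$ is nondecreasing and $1$-Lipschitz, any two paths satisfy
\begin{equation}\label{key}
Q_Y(t,y)\Big(1+\frac{y-z}\theta\Big)\le Q_Y(t,z)\le Q_Z(t,z)+M\|(Y-Z)_+\|_{L^2[0,t]} .
\end{equation}
Let $\Gamma Y(t)$ be the smallest $x\in[0,\theta]$ with $Q_Y(t,x)\le1$. It exists because $Q_Y(t,\theta)=0$, and it is nondecreasing in $t$. If $\Gamma Y(t)>0$, then $Q_Y(t,\Gamma Y(t))=1$. Hence \eqref{key} gives
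\[
|\Gamma Y(t)-\Gamma Z(t)|^2\le M^2\theta^2\int_0^t|Y-Z|^2\,ds .
\]
Picard iteration now yields a unique fixed point $X$ of $\Gamma$, and the fixed points are exactly the paths in the statement.

The zero path satisfies the conditions on $[0,f(0)^{-2}]$, so $X=0$ there. For larger $t$ we have $Q_X(t,0)\ge|f(0)|\sqrt t>1$, which gives \eqref{volterra}. If $t<t'$ and $X(t)<X(t')$, then \eqref{key} gives
\[
1+\frac{X(t')-X(t)}\theta\le Q_X(t',X(t))\le\sqrt{1+M^2\theta^2(t'-t)},
\]
so $X$ is continuous.

For the comparison, put $\Delta=(Y-Z)_+$. If $\Delta(t)>\eta$, apply \eqref{key} with $y=Y(t)-\eta$ and $z=Z(t)$. In every case we obtain
\[
\Delta(t)\le(1+4\theta)\eta+2\theta M\|\Delta\|_{L^2[0,t]} .
\]
Square this inequality and apply Gronwall's lemma.
\end{proof}

\begin{theorem}\label{path}
Fix $f\in\mathcal F$, $t>0$ and $\epsilon>0$. Let $\alpha\to0$ and $n=\lceil2\sigma^2At\rceil$.
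\begin{enumerate}
\item[(a)] Under Gaussian noise, any family of $\alpha$-safe sequences satisfies $P_f(x_n^*>X_f(t)+\epsilon)\to0$.
\item[(b)] The SRM sequence satisfies $P_f(x_n^*<X_f(t)-\epsilon)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix a small $\eta$ and consider the finitely many multiples of $\eta$ in $(0,\theta)$. By safety and Lemma \ref{change}(b), with probability tending to one, there is no overshoot and $\mathcal K(x)>(1-\eta)^2A$ for every such multiple $x$ that is ever passed. On this event define the path
\[
Y(s)=\max\{0,\ x^*_{\lfloor2\sigma^2As\rfloor+1}\}.
\]
If $Y(s)>\eta$, one of the multiples $x$ lies in $[Y(s)-\eta,Y(s))$. For this $x$ we have $\tau_x-1\le2\sigma^2As$. Monotonicity of $p$ gives
\[
Q_Y(s,Y(s)-\eta)^2\ge Q_Y(s,x)^2\ge\mathcal K(x)/A>(1-\eta)^2 .
\]
Lemma \ref{compare} with $Z=X_f$ yields $x_n^*\le Y(t)\le X_f(t)+C\eta$.

(b) Consider the stages with $N_{i-1}\le2\sigma^2A(t+1)$. By Lemma \ref{basic}(a), there are $O(A^{1/4}\ln A)$ of them. Uniformly over these stages,
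\[
m_i\sim A^{1/4},\qquad a_i'\sim A,\qquad n_i=o(A),\qquad N_{w(i)-1}=o(A).
\]
Their control measurements number $o(A)$ in total. By Theorem \ref{safe} and Lemma \ref{basic}(c), with probability tending to one, $\ell_i\le\theta$ and $\chi_i\le2m_i$ in all these stages.

Start from $D_i(\ell_i,M)\le m_i+\sqrt{2a_i'}$. Removing the noise changes the left side by at most $\chi_i$. Replacing each $u_j$ by $\ell_{j-1}$ then changes it by at most $m_i$, because $M^2n_j\beta_j^2\le\sigma^2$. Thus
\[
\frac{M^2}{\sigma^2}\sum_{j\in W_i}n_j\big(p(\ell_{j-1})-\ell_i\big)_+^2\le\big(4m_i+\sqrt{2a_i'}\big)^2=(2+o(1))A .
\]
The terms with $j<w(i)$ and the term $j=i+1$ add only $o(A)$. The path defined by $Z(s)=\ell_{j-1}$ for $N_{j-1}\le2\sigma^2As<N_j$ therefore satisfies $Q_Z(s,Z(s))\le1+o(1)$, uniformly for $s\le t+1$. Lemma \ref{compare} with $Y=X_f$ gives $Z\ge X_f-o(1)$ on this interval.

Measurement $n$ lies in a stage $i+1$ with $N_i=2\sigma^2At+o(A)$. Hence $x_n^*=\ell_i-\beta_{i+1}\ge X_f(t)-o(1)$ by continuity of $X_f$.
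\end{proof}

\begin{remark}
The sequences in part (a) may be designed for the particular $f$ at hand, as long as they are safe on $\mathcal F$. So even a prior concentrated on the true function cannot improve on the SRM sequence to first order.
\end{remark}

\subsection{Convergence rate analysis}

\begin{assumption}\label{a3}
The limit $b=\lim_{h\downarrow0}\phi(h)$ exists and is positive. We put $\kappa=M/b\ge1$.
\end{assumption}

The substitution $v=\kappa\sqrt s-\kappa+1$ turns the integral in \eqref{psi} into $\int_0^12v^2/(v+\kappa-1)\,dv$. This gives the closed form, as well as $0<\Psi\le1$ and $\Psi(\kappa)\sim2/(3\kappa)$ as $\kappa\to\infty$.

\begin{theorem}\label{upper}
Let Assumption \ref{a3} hold and let $\epsilon>0$. As $n\to\infty$, the SRM sequence satisfies
\[
P_f\big(-f(x_n^*)>(1+\epsilon)\rho(n,\alpha)\big)\to0
\]
uniformly in $1/n\le\alpha\le1/2$.
\end{theorem}

\begin{proof}
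Let measurement $n$ lie in stage $I+1$, and write $H=H_I$ and $m=m_I$. Lemma \ref{basic}(a) gives $N_I\le n\le4N_I+2$ and $\log_2N_I\le I\le1+m\log_2N_I$. Therefore
\[
H\sim A+\ln\ln n,\qquad m^4=H=O(\ln n)=O(I).
\]
The control measurements up to stage $I+1$ number at most $I+1+\sum_{j\le I+1}n_j/m_j=o(n)$, so $N_I\sim n$. Since $N_j/N_{j-1}\to1$ as $j\to\infty$, uniformly in $\alpha$, we also have $\ln N_I=o(I)$. Uniformly for $I/4\le j\le I+1$,
\begin{equation}\label{regular}
m_j=m+o(1),\qquad \frac{N_j}{N_{j-1}}=1+\frac{1+o(1)}m,\qquad d_j\to0 .
\end{equation}
The last relation holds because $\ln N_j$ is at least of order $I/m$, hence at least of order $m^3$.

We work on the event that
\[
|\zeta_j|,|\tilde\zeta_j|\le2m^2\ \text{ for }j\le I,\qquad \chi_i\le3m\ \text{ for }I-m^3\le i\le I .
\]
It fails with probability at most $4Ie^{-2H}+(m^3+1)e^{-2m^2}$, which tends to zero. Put $g_j=\theta-\ell_j$ and
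\[
C_0=(1+\epsilon)\frac\sigma b\sqrt{2\max\{A/\Psi(\kappa),\,H\}},
\]
so that $C_0$ is of exact order $m^2$. We have $\theta-x_n^*=g_I+\beta_{I+1}$ and $\beta_{I+1}=o(C_0/\sqrt n)$. As $\epsilon$ is arbitrary, it suffices to prove $g_I\le C_0/\sqrt{N_I}$. We may assume $g_I>0$, so that $g_j>0$ for all $j\le I$.

\emph{Step 1: a crude bound.} Let $\lambda=1-\inf_{0<h\le\theta}\phi(h)/M$, which is less than one by Assumption \ref{a3}. Then $\theta-p(\ell_{j-1})\le\lambda g_{j-1}$, and Lemma \ref{basic}(d) gives
\[
g_j\le\lambda g_{j-1}+O(m^{5/2}\beta_j).
\]
Iterate from $j=\lceil I/4\rceil$, where $g_j\le\theta$. We have $\beta_{j-1}/\beta_j\to1$ by \eqref{regular}, and $\lambda^{I/13}=o(\beta_I)$ because $\ln N_I=o(I)$. For large $n$ this yields
\begin{equation}\label{crude}
g_j\le m^3\beta_j\qquad(I/3\le j\le I).
\end{equation}

\emph{Step 2: the slope estimate.} Let $I-m^3\le i\le I$ and $i/2\le l\le i$. By \eqref{crude}, $g_{l-1}=o(d_l)$, so $-f(\ell_{l-1}-d_l)=(b+o(1))d_l$. The noise and the confidence term in the numerator of $V_l$ are $O(m^3\beta_l)=o(d_l)$. Since $d_l/d_{l+1}\to1$, we get $V_l=b+o(1)$. Hence $L_i=b+o(1)$, uniformly in $i$.

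\emph{Step 3: contraction.} We claim that there is $\delta>0$ such that, for large $n$, all $I-m^3\le i\le I$ and all $C_0\le C\le m^3\sigma/M$,
\begin{equation}\label{contract}
g_{j-1}\le\frac C{\sqrt{N_{j-1}}}\ \text{ for all }j\in W_i\quad\Longrightarrow\quad g_i\le\frac{(1-\delta)C}{\sqrt{N_i}} .
\end{equation}
Put $x=\theta-(1-\delta)C/\sqrt{N_i}$. Under the hypothesis, every $j\in W_i$ satisfies
\[
h_j=\theta-u_j\le(1+o(1))\,C/\sqrt{N_j}\le2m^3\beta_j=o(1).
\]
Consider the two cases $(L,\kappa')=(M,\kappa)$ and $(L,\kappa')=(L_i,1)$. In both, $L=\kappa'b+o(1)$, and
\begin{align*}
-f(u_j)-L(x-u_j)&=L(\theta-x)-\big(L-\phi(h_j)\big)h_j\\
&\ge\frac{bC}{\sqrt{N_i}}\Big(\kappa'(1-\delta)-\frac{\kappa'-1+o(1)}{\sqrt{N_j/N_i}}\Big).
\end{align*}
The nodes $N_j/N_i$, $j\in W_i$, have spacings $n_j/N_i=O(1/m)$, and the smallest node tends to zero. Passing from the Riemann sum to the integral, we obtain
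\[
D_i(x,L)\ge\frac{bC}\sigma\bigg[\Big(\int_0^1\Big(\kappa'(1-\delta)-\frac{\kappa'-1}{\sqrt s}\Big)_+^2ds\Big)^{1/2}-o(1)\bigg]-3m .
\]
As $\delta\to0$, the integral tends to $\Psi(\kappa')$. We can therefore fix $\delta$, depending only on $\epsilon$ and $\kappa$, so that for large $n$
\begin{align*}
D_i(x,M)&\ge(1+\epsilon/2)\sqrt{2\max\{A,\Psi(\kappa)H\}}-3m\ \ge\ m_i+\sqrt{2a_i},\\
D_i(x,L_i)&\ge(1+\epsilon/2)\sqrt{2H}-3m\ \ge\ m_i+\sqrt{2a_i'} .
\end{align*}
Here we used $a_i\le A+O(\ln m)$, $a_i'\le H+O(\ln m)$ and $\sqrt H=m^2$. Thus $B_i(M,a_i)\ge x$ and $B_i(L_i,a_i')\ge x$. Finally, \eqref{regular} gives
\[
x-u_{w(i)}\le2m^3\beta_{w(i)}\le2m^3e^{(1/2+o(1))m}\beta_i\le d_i .
\]
So the minimum in \eqref{update} is at least $x$, which proves \eqref{contract}.

\emph{Step 4: iteration.} By \eqref{crude}, the bound $g_j\le C/\sqrt{N_j}$ holds on $[I-m^3,I]$ with $C=m^3\sigma/M$. If it holds on $[j_0,I]$ with a constant $C\ge C_0$, then by \eqref{contract} it holds on $[j_0+m^2,I]$ with the constant $(1-\delta)C$. After $O(\ln m)$ rounds the constant is at most $C_0$. These rounds discard only $O(m^2\ln m)<m^3$ indices, so $g_I\le C_0/\sqrt{N_I}$.
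\end{proof}

We now show that each entry of the maximum in \eqref{rho} is necessary.

\begin{lemma}\label{low1}
Let the noise be Gaussian, let Assumption \ref{a3} hold, and let $\epsilon>0$. If $\alpha\to0$ and $A/n\to0$, then any family of $\alpha$-safe sequences satisfies
\[
P_f\Big(-f(x_n^*)\le(1-\epsilon)\sigma\sqrt{2A/(\Psi(\kappa)n)}\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Put $v=(\sigma/b)\sqrt{2A/n}$ and $R(s)=(\theta-x^*_{\lceil sn\rceil})/v$. Call $c\ge0$ \emph{admissible} if $P_f(R(s)\ge c/\sqrt s)\to1$ for every $s\in(0,1]$. Safety makes $0$ admissible. Let $\bar c$ be the supremum of the admissible numbers. Since $v\to0$, it suffices to prove $\bar c^2\Psi(\kappa)\ge1$.

Suppose that this fails. By continuity, there is $c>\bar c$ with
\[
\gamma:=\int_0^1\Big(\kappa c-\frac{(\kappa-1)\bar c}{\sqrt r}\Big)_+^2dr<1 .
\]
Fix $s\in(0,1]$ and put $x=\theta-cv/\sqrt s$. On the event $R(s)<c/\sqrt s$ we have $\tau_x\le\lceil sn\rceil$, and therefore
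\[
\frac{\mathcal K(x)}A\le\int_0^s\kappa^2\Big(\frac c{\sqrt s}-\frac{\theta-p(\theta-vR(r)_+)}v\Big)_+^2dr .
\]
The map $h\mapsto\theta-p(\theta-h)$ is nondecreasing and equals $(1-1/\kappa)h+o(h)$ as $h\downarrow0$. For each $r$, we have $R(r)\ge\bar c/\sqrt r-o_P(1)$. The integrand is bounded by $\kappa^2c^2/s$, so by Fubini's theorem and bounded convergence the right side is at most
\[
\int_0^s\Big(\frac{\kappa c}{\sqrt s}-\frac{(\kappa-1)\bar c}{\sqrt r}\Big)_+^2dr+o_P(1)=\gamma+o_P(1).
\]
Lemma \ref{change}(b) now gives $P_f(R(s)<c/\sqrt s)\to0$. Thus $c$ is admissible, which contradicts $c>\bar c$.
\end{proof}

For the second entry we average over the target level and the sample size, so that a sequence gains nothing from being tailored to one root or to one value of $n$.

\begin{definition}\label{random}
Fix a nondecreasing $M$-Lipschitz function $F$ and a probability density on $(F(0),\sup F)$. For each large $T$, fix $\alpha\in[T^{-1/2},1/2]$ and an $\alpha$-safe sequence, which may use $F$, the density and $T$. In the \emph{randomised experiment}, an unknown offset $c$ is drawn from the density and the sequence runs on $f=F-c$ with Gaussian noise. It is evaluated at an independent time $n$, whose law $\mu_T$ is proportional to $1/n$ on the integers in $[\sqrt T,T]$.
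\end{definition}

A Lipschitz function maps null sets, and also the set where its derivative vanishes, to null sets. Hence $f=F-c$ satisfies Assumptions \ref{a1} and \ref{a3} for almost every $c$. No further smoothness is needed.

\begin{lemma}\label{low2}
Put $H=A+\ln\ln T$ and $h_n=\sigma\sqrt{2H/n}$, and let $0<\eta<1/2$. In the randomised experiment,
\[
P\big(0\le-f(x_n^*)\le(1-2\eta)h_n\big)\to0\qquad(T\to\infty).
\]
\end{lemma}

\begin{proof}
Let $Z_n=\max_{k\le n}F(x_k)$, and write $P_c$ for the law under $F-c$. Define
\[
G(c',n)=\{\eta h_n\le Z_n-c'\le h_n\}.
\]
Under $P_{c'}$, this event implies an overshoot. If it occurs at two times $n\le n'$, then $\eta h_n\le h_{n'}$ because $Z_n$ is nondecreasing, so $n'\le n/\eta^2$. The times at which it occurs therefore have $\mu_T$-mass $O(1/\ln T)$. By safety, for almost all $c'\in(F(0),\sup F)$ and with a uniform constant,
\begin{equation}\label{budget}
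\sum_n\mu_T(n)\,P_{c'}\big(G(c',n)\big)=O(\alpha/\ln T)=O(e^{-H}).
\end{equation}

Given $c$ and $n$, put $c'=c-(1-\eta)h_n$. The event in the statement is contained in $G(c',n)$. The functions $F-c$ and $F-c'$ differ by the constant $(1-\eta)h_n$, so Lemma \ref{change}(a) with $\tau=n$ gives
\[
P_c\big(G(c',n)\big)\le e^{-\eta^2H}\Big(e^HP_{c'}\big(G(c',n)\big)\Big)^\eta .
\]
Average over $n\sim\mu_T$ and integrate with respect to Lebesgue measure over $c$ in a compact subinterval of $(F(0),\sup F)$. For large $T$, all the values $c'$ lie in a slightly larger compact subinterval. Jensen's inequality, the substitution of $c'$ for $c$ at each $n$, and \eqref{budget} bound the result by $O(e^{-\eta^2H})$.

The conditional probability given $c$ thus tends to zero locally in Lebesgue measure. It is bounded by one, so its integral against the density of $c$ tends to zero as well.
\end{proof}

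\begin{theorem}\label{lower}
In the randomised experiment, for every $\epsilon>0$,
\[
P\big(0\le-f(x_n^*)\le(1-\epsilon)\rho(n,\alpha)\big)\to0\qquad(T\to\infty),
\]
where $\rho$ is computed from the slope of $f$ at its root.
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $A$ stays bounded or tends to infinity. If $A$ stays bounded, then for almost every $c$ the second entry in \eqref{rho} is eventually the larger one for all $n\ge\sqrt T$, and Lemma \ref{low2} applies.

If $A\to\infty$, the event is contained in the union of the two events that belong to the two entries. Lemma \ref{low2} handles the second. For almost every $c$, Lemma \ref{low1} handles the first along every choice of $n\in[\sqrt T,T]$, and hence uniformly in $n$. Dominated convergence in $c$ completes the proof.
\end{proof}

\section{Multi-dimensional safe Robbins--Monro sequence}\label{sec:multi}

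Now let $\bm f:\mathbb R^q\to\mathbb R^q$. Inequalities between vectors hold componentwise, $\bm1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Each noise component satisfies Assumption \ref{a2}, and Gaussian noise means $\mathcal N(\bm0,\sigma^2\bm I)$.

\begin{definition}
Let $\mathcal F_q$ be the class of maps with $M$-Lipschitz components and $\bm f(\bm0)<\bm0$. A sequence is \emph{$\alpha$-safe} if, for every $\bm f\in\mathcal F_q$, with probability at least $1-\alpha$ we have $\bm f(\bm x_n)\le\bm0$ for all $n$.
\end{definition}

\begin{assumption}\label{a4}
The map $\bm f\in\mathcal F_q$ is continuously differentiable, and for some unknown $\lambda>0$ it satisfies $\langle\bm f(\bm x)-\bm f(\bm z),\bm x-\bm z\rangle\ge\lambda\|\bm x-\bm z\|^2$ for all $\bm x$ and $\bm z$.
\end{assumption}

Such a map is a bijection with a Lipschitz inverse. We write $\bm\theta$ for its root and $\bm J=\nabla\bm f(\bm\theta)$. In contrast to \cite{lmg25}, the Jacobian need not be symmetric.

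The construction combines Wald's one-sided sequential test \cite{wald} with the fact that hypotheses tested in order, up to the first non-rejection, need no correction for multiplicity \cite{hb}.

\begin{definition}
Fix a risk $\alpha'\le1/2$. A \emph{test} at $\bm z$ with margin $\nu>0$ measures at $\bm z$ until, for every component $l$, the running sum of $-y_l-2\nu$ has at some time reached $\sigma^2\ln(1/\alpha')/(2\nu)$. A \emph{guarded move} from $\bm z$ to $\bm z'$ with margin $\nu$ cuts the segment into $\lceil M\|\bm z'-\bm z\|/\nu\rceil$ equal steps and performs a test before each step.
\end{definition}

\begin{lemma}\label{guard}
A sequence that starts at $\bm0$ and changes its position only by guarded moves is $\alpha'$-safe, however the destinations and margins are chosen from past data. If $\bm f\le-3\nu\bm1$ on the segment, the conditional expected duration of a guarded move is at most
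\[
C_q\big(1+M\|\bm z'-\bm z\|/\nu\big)\big(1+\sigma^2\ln(1/\alpha')/\nu^2\big),
\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Call a test \emph{bad} if $f_l(\bm z)>-\nu$ for some $l$. This property is determined when the test starts. A step after a test that is not bad ends at a point where $\bm f\le\bm0$. An unsafe measurement therefore requires the first bad test to end. During that test, $\exp\big(2\nu\sigma^{-2}\sum(-y_l-2\nu)\big)$ is a positive supermartingale that starts at one. It reaches $1/\alpha'$ with probability at most $\alpha'$.

If $\bm f(\bm z)\le-3\nu\bm1$ and $r\ge\sigma^2\ln(1/\alpha')/\nu^2$, the test is unfinished after $r$ measurements with probability at most $qe^{-r\nu^2/(8\sigma^2)}$. Summing over $r$ and over the steps gives the second claim.
\end{proof}

\begin{theorem}\label{multi}
Fix $q$, $\alpha$ and $\epsilon>0$, and put $\rho_n=\sigma\sqrt{2\ln\ln n/n}$.
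\begin{enumerate}
\item[(a)] There are an $\alpha$-safe sequence and a set of integers of logarithmic density one such that, for every $\bm f$ satisfying Assumption \ref{a4},
\[
P_{\bm f}\big(-(1+\epsilon)\rho_n\bm1\le\bm f(\bm x_n)\le\bm0\big)\to1
\]
as $n\to\infty$ in this set.
\item[(b)] Let $\bm f=\bm F-\bm c$, where $\bm F$ has $M$-Lipschitz components and $\bm c$ has a density on $\{\bm c>\bm F(\bm0)\}$. Let the noise be Gaussian and $n\sim\mu_T$. Then every $\alpha$-safe sequence satisfies, for each component $l$,
\[
P\Big(0\le-\max_{k\le n}f_l(\bm x_k)\le(1-\epsilon)\rho_n\Big)\to0\qquad(T\to\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (b), condition on all coordinates of $\bm c$ except $c_l$. The proof of Lemma \ref{low2} then applies with $Z_n=\max_{k\le n}F_l(\bm x_k)$ and the interval $(F_l(\bm0),\infty)$. It uses only that $Z_n$ is nondecreasing and that a small change of $c_l$ keeps the map in the class.

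For (a), fix a small $\eta>0$. Put $T_0=0$ and $T_k=\lceil\exp(e^k)\rceil$. Run $k$ occupies the measurements $T_{k-1}<n\le T_k$ and is cut off at $T_k$. It starts afresh at $\bm0$ and uses only guarded moves with risk $\alpha/(2k^2)$. By Lemma \ref{guard}, the whole sequence is $\alpha$-safe. We describe the two phases of a run and analyse them as $k\to\infty$.

\emph{Phase 1.} Let $\hat{\bm f}(\bm z)$ denote the mean of $k^{12}$ fresh responses at $\bm z$. All moves in this phase have margin $k^{-2}$. Put $\bm z_0=\bm0$ and $\bm v=\hat{\bm f}(\bm0)$, and visit the points
\[
\bm z_{j+1}=\bm z_j-\frac1k\Big(\hat{\bm f}(\bm z_j)-(1-jk^{-4})\bm v\Big),\qquad0\le j<k^4-k^3 .
\]
Call the last point $\bm u_1$. Form an estimate $\hat{\bm J}$ from difference quotients of $\hat{\bm f}$ at $\bm u_1$ with increments $k^{-2}$, and return to $\bm u_1$. If $\hat{\bm J}$ is singular, stay there.

With probability tending to one, all these means have error at most $k^{-5}$. For large $k$, the map $\bm z\mapsto\bm z-\bm f(\bm z)/k$ contracts distances by the factor $1-\lambda/(2k)$. The points $\bm z_j^\circ=\bm f^{-1}((1-jk^{-4})\bm v)$ satisfy $\|\bm z_0^\circ\|=O(k^{-5})$ and
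\[
\|\bm z_{j+1}-\bm z_{j+1}^\circ\|\le\Big(1-\frac\lambda{2k}\Big)\|\bm z_j-\bm z_j^\circ\|+O(k^{-4}).
\]
Hence $\|\bm z_j-\bm z_j^\circ\|=O(k^{-3})$. Consequently, $\bm f\le-(\gamma/k)\bm1$ along all moves of this phase for some constant $\gamma>0$. Also $\|\bm u_1-\bm\theta\|=O(1/k)$ and $\hat{\bm J}=\bm J+o(1)$. By Lemma \ref{guard}, the duration of the phase is $O_P(k^C)$ for a constant $C$.

\emph{Phase 2.} We now use the stage sizes $N_0=0$, $N_1=k^3$, $N_{i+1}=\lceil(1+\eta)N_i\rceil$ and $n_i=N_i-N_{i-1}$. Put $r_i=\sigma\sqrt{2k/N_i}$. Stage $i$ takes $n_i$ measurements at $\bm u_i$, with mean $\bar{\bm y}_i$. It then makes a guarded move with margin $r_ik^{-1/5}$ to
\[
\bm u_{i+1}=\frac1{N_i}\sum_{j\le i}n_j\big(\bm u_j-\hat{\bm J}^{-1}\bar{\bm y}_j\big)-(1+3\eta)\,r_i\,\hat{\bm J}^{-1}\bm1 .
\]
The first term is the update \eqref{ibrm} with a flat prior, equal weights per measurement and a matrix gain.

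Let $\bm e_i$ be the mean noise of the $N_i$ measurements in this sum. The run has $O(e^k)$ stages. With probability $1-O(e^ke^{-(1+\eta)^2k})$, every component of $\bm e_i$ is at most $(1+\eta)r_i$ in absolute value in all of them.

Within distance $O(1/k)$ of $\bm\theta$, we have $\bm u-\bm\theta-\hat{\bm J}^{-1}\bm f(\bm u)=o(\|\bm u-\bm\theta\|)$ uniformly. Moreover, $N_i^{-1}\sum_{j\le i}n_jr_j\le2r_i$. So if $\|\bm u_j-\bm\theta\|\le C_1r_j$ for all $j\le i$, with a fixed constant $C_1$, then
\[
\bm J(\bm u_{i+1}-\bm\theta)=-\bm e_i-(1+3\eta)r_i\bm1+o(r_i),
\]
uniformly in $i$. Since $r_1=\sigma\sqrt2/k$ and $r_i/r_{i+1}$ is bounded, a sufficiently large $C_1$ closes this induction for all large $k$. We obtain
\begin{equation}\label{newton}
\bm f(\bm u_{i+1})=-\bm e_i-(1+3\eta)r_i\bm1+o(r_i)\le-\eta r_i\bm1 .
\end{equation}
The segment from $\bm u_i$ to $\bm u_{i+1}$ has length $O(r_i)$, and on it $\bm f$ is affine up to $o(r_i)$. Therefore $\bm f\le-\gamma'r_i\bm1$ on the segment, for some constant $\gamma'>0$. These properties are determined when the move starts. By Lemma \ref{guard}, a move that has them takes expected time $O(N_ik^{-2/5}\ln k)$. Markov's inequality shows that the moves of the first $i$ stages take $o_P(N_i)$ measurements in total.

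\emph{Conclusion.} Let $kT_{k-1}\le n\le T_k$. These integers have logarithmic density one, and they satisfy $\ln\ln n\sim k$. The earlier runs and Phase 1 use $o_P(n)$ measurements. Let $i$ be the last index with $N_i\le n/(1+\eta)$. With probability tending to one, the run has reached $\bm u_{i+1}$ by time $n$. It has not left $\bm u_{i+2}$, because $N_{i+2}>n$. So $\bm x_n$ lies on the segment between these two points.

The index $i$ is deterministic, so $\bm e_i$ and $\bm e_{i+1}$ are $O_P(n^{-1/2})=o_P(r_i)$. Also $N_i\ge n/(1+\eta)^3$. By \eqref{newton}, with probability tending to one,
\[
\bm0\ge\bm f(\bm x_n)\ge-(1+4\eta)(1+\eta)^{3/2}\rho_n\bm1 .
\]
Choosing $\eta$ small enough proves (a).
\end{proof}

\section{Consequences for threshold estimation}\label{tms}

\subsection{Background}

In TMS, the input is the stimulation strength and the response is either the logarithm of an evoked potential or its sign relative to the target level \cite{lmg25}. Later doses are set from the estimated threshold, so overestimates are the dangerous errors. Theorem \ref{safe} bounds the probability of any overestimate by $\alpha$, whenever the session is stopped. It also protects every single stimulus, which matters when the target is itself a limit of pain or toxicity. Responses with values $\pm1$ satisfy Assumption \ref{a2} with $\sigma=1$, so Theorems \ref{safe}, \ref{path}(b) and \ref{upper} cover the binary variant too.

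\subsection{Result and discussion}

While the first entry of \eqref{rho} is the larger one, reaching a small shortfall $r$ takes asymptotically
\[
\frac{2\sigma^2\ln(1/\alpha)}{\Psi(\kappa)\,r^2}
\]
measurements. Table \ref{tab} shows the factor that a loose slope bound contributes.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\kappa=M/b$ & 1 & 1.5 & 2 & 5 & 10\\
\midrule
$1/\Psi(\kappa)$ & 1 & 1.82 & 2.59 & 7.11 & 14.62\\
\bottomrule
\end{tabular}
\caption{Factor by which the slope bound multiplies the number of measurements at small risk.}
\label{tab}
\end{table}

The second entry takes over once $\ln\ln n>(1/\Psi(\kappa)-1)\ln(1/\alpha)$. For a small risk and a slope bound that is not nearly exact, this lies beyond any feasible sample size, so the first entry is the relevant one. A prior for the location of the threshold cannot reduce it, whereas a tighter valid bound on the slope reduces it almost proportionally. When overshoots must be excluded, population data are therefore useful chiefly for raising the safe starting point and for bounding the steepness of the response.

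The safety guarantee holds at every sample size. The optimality statements are asymptotic and are proved for Gaussian noise. The stage parameters were chosen for the proofs and have not been tuned or tested for sessions of a few dozen stimuli.

\section{Conclusion}\label{con}

We have determined, to first order, the cost of approaching a noisy root without ever passing it. In one dimension, a one-sided version of the pooled Robbins--Monro update follows the fastest safe path \eqref{volterra} and attains the optimal rate \eqref{rho}, with no knowledge of the function beyond a safe start and a slope bound. At fixed risk and in any dimension, the unconstrained error scale $\sigma/\sqrt n$ grows by exactly the factor $\sqrt{2\ln\ln n}$. The multi-dimensional counterpart of $\Psi$, which would govern small risks, remains open.

\end{document}
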